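# Effective Secrecy under Codebook Reuse: Collisions and Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secret codebook is used for $e^{n\kappa}$ blocks of length $n$ on a discrete memoryless wire-tap channel, by an encoder that keeps no state between blocks. For i.i.d. random codebooks we find the exact exponent $\kappa$ at which effective secrecy is lost, and the exact decay rate of the divergence before that point. The formula is a minimum over the number $j\ge2$ of blocks that share a codeword, and every $j$ is decisive for some channel. We also optimize over all reliable stateless keyed codes. If the eavesdropper's channel matrix has linearly independent rows, the best exponent is $I(X;Y)/2$ at rates just below $I(X;Y)$. If she sees the input, this holds at all positive rates below $I(X;Y)$. For a noiseless main channel and a binary symmetric eavesdropper, the best exponent is found above an explicit rate.

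## I. Introduction

In the wire-tap channel of Wyner [1] and of Csiszár and Körner [2], a message must be kept from an eavesdropper, Eve. Hou and Kramer [3] asked in addition that Eve not notice the transmission. Their measure, *effective secrecy*, is

$$D(P_{MZ^n}\|P_MQ_Z^n)=I(M;Z^n)+D(P_{Z^n}\|Q_Z^n),\tag{1}$$

where $Q_Z^n$ describes innocent traffic. The two terms measure the failure of confusion and of stealth. A random codebook with $e^{nR}$ messages and $e^{nR_1}$ codewords per message makes (1) vanish when $R_1>I(X;Z)$, even if Eve knows the codebook. The exponent of this decay is known exactly [5], [6].

Remark 1 of [3] also accounts for what one block reveals about the codebook itself. This suggests hiding the codebook. A single block is then perfectly secret and stealthy at any rate, but a codebook is meant to be used again. *For how many blocks does effective secrecy last?*

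If Eve's channel is noiseless and the codewords are distinct, she waits for a repeated codeword, which takes about $e^{n(R+R_1)/2}$ blocks. With noise she may not recognize a repetition, and a few large groups of repetitions may tell her more than many pairs.

We answer the question for the random codebooks of [3], on every discrete memoryless channel with $I(X;Z)>0$. The lifetime is $e^{n\kappa^*}$ blocks, where

$$\kappa^*=\min_{j\ge2}\frac{(j-1)(R+R_1)+F_j}{j}\tag{2}$$

and $F_j$ is a single-letter exponent for the difficulty of recognizing $j$ noisy copies of one codeword. We then identify channels and rates for which no stateless keyed code lasts longer.

Section II sets up the model. Section III states the results and bounds the divergence. Section IV completes the proof of the threshold by constructing a test, and Section V compares with earlier work.

## II. Preliminaries

### A. Notation

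Alphabets are finite, logarithms are natural, and $[k]=\{1,\dots,k\}$. We use the letter-typical sets $\mathcal T^n_\epsilon$ and their standard properties [7, Ch. 2].

The Hellinger distance is defined by $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is a metric, it obeys data processing, and $h^2\le\min\{D(P\|P'),\|P-P'\|_1\}$. By Cauchy–Schwarz, every statistic $T$ satisfies

$$(\mathrm E_PT-\mathrm E_{P'}T)^2\le 2h^2(P,P')\,(\mathrm E_PT^2+\mathrm E_{P'}T^2).\tag{3}$$

### B. Wire-Tap Channel with a Reused Codebook

Alice sends to Bob over a memoryless channel $Q_{YZ|X}$. Bob sees $Y$ and Eve sees $Z$. Fix an innocent input distribution $Q_X$ with full support and $I(X;Z)>0$. Single-letter quantities are computed under $Q_X$, and unreachable output letters are discarded. Write $Q=Q_Z^n$.

A *keyed code* is a randomly chosen encoder–decoder pair, called the key. Alice and Bob know the key, while Eve knows only its distribution. In each of $K=\lfloor e^{n\kappa}\rfloor$ blocks, Alice sends $f(M_k,W_k)$ using the same encoder $f$. The message $M_k$ is uniform on $[L]$, $L=\lceil e^{nR}\rceil$. The messages and the identically distributed randomizers $W_k$ are independent of each other and of the key. Let $P_e$ be Bob's error probability per block, averaged over the key.

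Let $\mathbf M$ and $\mathbf Z$ collect all messages and all of Eve's output blocks. Put $P=P_{\mathbf{MZ}}$ and $P_0=P_{\mathbf M}Q^K$. Effective secrecy over the $K$ blocks is measured by

$$\Delta=D(P\|P_0)=I(\mathbf M;\mathbf Z)+D(P_{\mathbf Z}\|Q^K).$$

For a test of $P_0$ against $P$, let $\alpha$ and $\beta$ be the probabilities of false alarm and missed detection.

In the *i.i.d. ensemble* of [3], $W_k$ is uniform on $[L_1]$, $L_1=\lceil e^{nR_1}\rceil$. The key is a codebook $\tilde{\mathcal C}$ of $N=LL_1$ codewords drawn independently from $Q_X^n$. Write $\bar R=R+R_1$. We have $P_e\to0$ if $\bar R<I(X;Y)$.

### C. Collisions

The distribution of $j$ independent observations of one input letter is

$$Q_j(z_1,\dots,z_j)=\sum_xQ_X(x)\prod_{t=1}^jQ_{Z|X}(z_t|x).$$

We write $(Z,Z')$ for a pair with distribution $Q_2$. Since $Q_2(z,z)>Q_Z(z)^2$ for some $z$, we have $I(Z;Z')>0$. Define

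$$\psi_j(\lambda)=\log\sum_{z_1,\dots,z_j}\frac{Q_j(z_1,\dots,z_j)^{1+\lambda}}{\prod_tQ_Z(z_t)^{\lambda}},\qquad F_j=\max_{0\le\lambda\le1}\big[\lambda(j-1)R_1-\psi_j(\lambda)\big].$$

On $j$-tuples of output blocks, let $r_j=Q_j^n/Q^j$ and $w_j=r_j/L_1^{j-1}$, so that $r_1=w_1=1$. Unless stated otherwise, these are regarded as random variables under $Q_j^n$. For $j\ge2$, the law of large numbers gives $r_j\to\infty$ in probability. Moreover,

$$e^{-n(F_j+o(1))}\le \mathrm E\min\{1,w_j\}\le e^{-nF_j}.\tag{4}$$

The upper bound follows from $\min\{1,w\}\le w^\lambda$. For the lower bound, the method of types gives the exponent

$$\min_V\Big\{D(V\|Q_j)+\big[(j-1)R_1-\mathrm E_V\log(Q_j/Q_Z^j)\big]^+\Big\}.$$

Writing $[x]^+=\max_{0\le\lambda\le1}\lambda x$ and applying the minimax theorem turns this into $F_j$.

## III. Main Result and Proof

Let $\kappa_j=[(j-1)\bar R+F_j]/j$, so that $\kappa^*=\kappa^*(R,R_1)=\min_{j\ge2}\kappa_j$.

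**Theorem 1.** *Consider the i.i.d. ensemble with $R,R_1\ge0$ and $\bar R>0$.*

*(a) If $0<\kappa<\kappa^*$, then*

$$\lim_{n\to\infty}\frac1n\log\Delta=G(\kappa):=\max_{j\ge2}\,j(\kappa-\kappa_j)<0.$$

*(b) If $\kappa>\kappa^*$, then there are tests with $\alpha+\beta\to0$, and hence $\Delta\to\infty$.*

Convexity of $\psi_2$ gives $F_2\le[R_1-I(Z;Z')]^+$, so $\kappa_2<\bar R$. Also $\kappa_j\ge(1-1/j)\bar R$. Thus only finitely many $j$ compete, and

$$\bar R/2\le\kappa^*<\bar R.$$

The birthday value $\bar R/2$ is attained exactly when $R_1\le I(Z;Z')$.

We prove (a) in the next two subsections and (b) in Section IV.

### A. Achievability

We begin with a single message.

**Lemma 1.** *Let $d(k)=D(P_{\mathbf Z}\|Q^k)$ when $k$ blocks are chosen independently and uniformly from $\ell$ secret i.i.d. codewords. With $\ell_k=\max\{1,\ell-k+1\}$,*

$$d(k)\le\sum_{j=2}^k\binom kj\ell^{1-j}\,\mathrm E\log\Big(1+\frac{r_j}{\ell_k^{\,j-1}}\Big).$$

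*Proof.* Let $W_1,\dots,W_k$ be the codeword labels, and let $\Pi$ be the partition of $[k]$ into classes of equal labels. For $B\subseteq[k]$ with $|B|\ge2$, let $\xi_B$ indicate that $B$ is a class. Given $\Pi$, the outputs of different classes are independent, and class $B$ has $\mathbf Z_B\sim Q^n_{|B|}$. Hence

$$d(k)=\sum_B\mathrm E[\xi_B\log r_{|B|}(\mathbf Z_B)]-I(\Pi;\mathbf Z).$$

List the sets $B$ in order of nonincreasing size, and let $H_B$ consist of the indicators that precede $\xi_B$. We have

$$I(\Pi;\mathbf Z)\overset{(a)}{\ge}\sum_BI(\xi_B;\mathbf Z_B|H_B)\overset{(b)}{\ge}\sum_B\mathrm E\Big[\xi_B\log\frac{Q^n_{|B|}(\mathbf Z_B)}{P(\mathbf Z_B|H_B)}\Big],$$

where (a) uses the chain rule and data processing, and (b) drops the nonnegative divergence belonging to $\xi_B=0$. Therefore

$$d(k)\le\sum_B\mathrm E\Big[\xi_B\log\frac{P(\mathbf Z_B|H_B)}{Q^{|B|}(\mathbf Z_B)}\Big].\tag{5}$$

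Fix a value $\eta$ of $H_B$ that is compatible with $\xi_B=1$. Given $\eta$, the label vector is uniform over all vectors consistent with $\eta$. Take such a vector and an index $t\in B$, and give $t$ a label that no other index uses.

The new vector is still consistent with $\eta$. Indeed, let $C$ be the old class of $t$, and assume $|C|\ge2$, since otherwise nothing changes. If $C$ preceded $B$, then $\eta$ would declare $C$ a class, which is incompatible with $\xi_B=1$. So $|C|\le|B|$, and $C\setminus\{t\}$ does not precede $B$ either. No other indicator changes.

Consequently, given $\eta$ and all other labels, $W_t$ is uniform on at least $\ell_k$ values. Exposing the labels in $B$ one at a time, we see that $\Pi$ induces a given partition $\pi$ of $B$ with conditional probability at most $\prod_{C\in\pi}\ell_k^{1-|C|}$. It follows that

$$\frac{P(\mathbf z_B|\eta)}{Q^{|B|}(\mathbf z_B)}\le\sum_\pi\prod_{C\in\pi}\frac{r_{|C|}(\mathbf z_C)}{\ell_k^{|C|-1}}\le\prod_{C\subseteq B,\ |C|\ge2}\Big(1+\frac{r_{|C|}(\mathbf z_C)}{\ell_k^{|C|-1}}\Big).$$

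Insert this into (5). Given $\xi_B=1$ we have $\mathbf Z_C\sim Q^n_{|C|}$, and $\sum_{B\supseteq C}\mathrm E\xi_B=\ell^{1-|C|}$. Summing over $C$ proves the lemma. ∎

*Many messages:* Different messages use independent codewords. Thus $\Delta=L\,\mathrm E[d(K_1)]$, where $\ell=L_1$ and $K_1$ is binomial with parameters $K$ and $1/L$. Put $c_0=-\log\min_zQ_Z(z)$, so that $d(k)\le c_0nk$ and $r_j\le e^{c_0nj}$.

Let $\kappa<\kappa^*$. If $R_1=0$, then $\ell_k=L_1=1$ for all $k\ge1$. If $R_1>0$, then $\ell_{K_1}\ge L_1/2$ unless $K_1>L_1/2$. This exception has probability at most $(2eK/N)^{L_1/2}$, so it contributes a doubly exponentially small amount $\zeta_n$ to $\Delta$. Since $\mathrm E\binom{K_1}j=\binom KjL^{-j}$, Lemma 1 and (4) give

$$\begin{aligned}\Delta&\le\zeta_n+\sum_{j\ge2}\binom KjN^{1-j}\,\mathrm E\log(1+2^{j-1}w_j)\\&\le\zeta_n+\sum_{j\ge2}\frac{2^{j-1}(1+c_0nj)}{j!}K^jN^{1-j}e^{-nF_j}=O(n)\,e^{nG(\kappa)}.\end{aligned}$$

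### B. Converse

Fix $0<\kappa<\kappa^*$. We prove

$$h^2(P,P_0)\ge e^{n(G(\kappa)-o(1))},\tag{6}$$

which completes part (a).

*Poisson sampling:* Draw an independent Poisson variable $K'$ with mean $K/2$. For each message, record its unordered outputs among the first $K'$ blocks. The event $K'>K$ has doubly exponentially small probability. By data processing, it suffices to prove (6) for the two distributions $P'$ and $P_0'$ of this record.

Put $\theta=K/(2N)$, which tends to zero, and $\mu=\theta L_1Q$. Under $P_0'$, the outputs of each message form a Poisson process with intensity $\mu$. Under $P'$, each codeword independently produces a *cluster* of outputs. Its size is Poisson with mean $\theta$, and a cluster of size $i$ has distribution $Q_i^n$. Note that $w_i\mu^i=L_1\theta^iQ_i^n$, and that integrating one argument of $w_i$ against $\mu$ gives $\theta w_{i-1}$.

Choose $J$ with $(J+1)\kappa-J\bar R<G(\kappa)$. For $2\le i\le J$ define

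$$a_i=L\int w_i^2\,1\{w_i\le2\}\,d\mu^i,\qquad b_i=L\int w_i\,1\{w_i>2\}\,d\mu^i.$$

Then $a_i+b_i$ lies between $N\theta^i\,\mathrm E\min\{1,w_i\}$ and twice this amount. With $a=\max_ia_i$ and $b=\max_ib_i$, (4) gives

$$a+b=e^{n(G(\kappa)+o(1))}\to0,\qquad N\theta^{J+1}=o(a+b).$$

For each $n$, one of two cases applies. Implied constants below depend only on $J$.

*Case 1 ($b\ge a/n$, recognizable collisions):* Choose $j$ with $b_j=b$. Consider the event that some $j$ outputs of one message have $w_j>2$. Under $P_0'$, its probability is at most

$$\frac{L}{j!}\,\mu^j\{w_j>2\}\le \frac{b}{2\,j!}.$$

Under $P'$, each of the $N$ codewords independently produces a cluster of size $j$ with $w_j>2$, with probability $e^{-\theta}b/(j!N)$. The event therefore has probability at least $(1-o(1))b/j!$. Hence $h^2(P',P_0')=\Omega(b)$, as required.

*Case 2 ($b<a/n$, a small bias in many tuples):* If $R_1=0$, then $w_i=r_i\to\infty$ in probability and $a_i=o(b_i)$. So we may assume $R_1>0$.

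Call a cluster *bad* if it has more than $J$ outputs, or if some $i\ge2$ of its outputs have $w_i>2$. For each $0\le t\le J$,

$$\mathrm E\sum_{\text{bad clusters}}(\text{size})^t=O(b+N\theta^{J+1})=o(a).\tag{7}$$

Delete the bad clusters and call the resulting distribution $\tilde P$. By (7), $h^2(P',\tilde P)=o(a)$. By the triangle inequality, it remains to show that $h^2(\tilde P,P_0')=\Omega(a)$.

Consider ordered $i$-tuples of outputs that come from distinct blocks in one surviving cluster of a fixed message. Let $v_i\mu^i$ be their expected counting measure. Without deletion, this measure would be $w_i\mu^i$. Thus $0\le v_i\le w_i$, and $v_i$ vanishes if $i>J$ or if any subtuple has $w>2$. By (7),

$$L\int(w_i-v_i)\,d\mu^i=o(a)\qquad (1\le i\le J).$$

Let $\|\cdot\|$ be the $L^2$ norm for the appropriate power of $\mu$. Put $\varepsilon^2=a/L$ and choose $j$ with $a_j=a$. We have three facts.

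1. $\|v_i\|\le\varepsilon$ for $i\ge2$, and $\|v_1-1\|^2\le\int(1-v_1)\,d\mu=o(\varepsilon^2)$.
2. Integrating out all but $t\ge1$ arguments of $v_i$ leaves a function bounded by $\theta^{i-t}w_t1\{w_t\le2\}\le2$.
3. $\|v_j\|^2\ge\varepsilon^2-4\int(w_j-v_j)\,d\mu^j=(1-o(1))\varepsilon^2$.

*The statistic:* Let $A_t$ average the $t$-th argument over $Q$, and put $g=\prod_{t=1}^j(\mathrm{Id}-A_t)v_j$. This is the orthogonal projection of $v_j$ onto the functions that have mean zero in each argument. In particular, $\|v_j-g\|^2\le\sum_t\|A_tv_j\|^2$.

We have $0\le A_tv_j\le w_{j-1}1\{w_{j-1}\le2\}/L_1$. So $\|A_tv_j\|^2$ is at most $\theta\varepsilon^2$ if $j\ge3$, and at most $\theta^2$ if $j=2$. Both are $o(\varepsilon^2)$, because

$$2\varepsilon^2\ge(a_2+b_2)/L\ge\theta^2\,\mathrm E\min\{L_1,r_2\}$$

and the last expectation tends to infinity. Therefore

$$\int gv_j\,d\mu^j=\|g\|^2=(1-o(1))\varepsilon^2.$$

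Let $T_m$ be the sum of $g$ over ordered $j$-tuples of distinct blocks with message $m$, and let $T=\sum_mT_m$. The $T_m$ are i.i.d. under both distributions. Under $P_0'$ we have $\mathrm ET=0$ and $\mathrm ET^2=Lj!\|g\|^2=O(a)$.

Under $\tilde P$, the sum of a function $\phi$ over ordered $t$-tuples of distinct blocks with one fixed message has mean

$$\sum_\pi c_\pi\int\phi\prod_{C\in\pi}v_{|C|}(\mathbf z_C)\,d\mu^t.\tag{8}$$

Here the partition $\pi$ of $[t]$ records which blocks share a codeword, and $c_\pi=\prod_{i=0}^{|\pi|-1}(1-i/L_1)\in[0,1]$.

*Mean:* Take $\phi=g$. The partition with one class contributes $\|g\|^2$. In every other term we may replace $v_1$ by $v_1-1$, since $g$ has mean zero in each argument. Cauchy–Schwarz and Fact 1 then bound that term by $\varepsilon^3$. Hence $\mathrm ET=(1-o(1))a$.

*Second moment:* Expand $T_1^2$ according to the overlap of the two tuples and apply (8). This gives a bounded number of terms of the form

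$$c_\pi\int g(\mathbf z_B)\,g(\mathbf z_{B'})\,U\,U'\,V,$$

where $|B|=|B'|=j$ and $\pi$ partitions $B\cup B'$. The product $U$ collects the factors $v_{|C|}$ with $C\subseteq B\setminus B'$, and $U'$ collects those with $C\subseteq B'\setminus B$. The product $V$ collects the rest, whose classes meet both $B$ and $B'$.

In $U$ and $U'$ we may again replace $v_1$ by $v_1-1$. Since $V\ge0$, the square of the integral is at most

$$\int g(\mathbf z_B)^2\,U'^2\,V\ \cdot\int g(\mathbf z_{B'})^2\,U^2\,V.$$

In the first integral, integrate out the variables in $B'\setminus B$. By Fact 1, $U'^2$ contributes at most 1. Each of the at most $j$ factors of $V$ retains an argument in $B$, so by Fact 2 it contributes at most 2. The first integral is thus at most $2^j\|g\|^2$, and so is the second.

We conclude that $\mathrm ET_1^2=O(\varepsilon^2)$ and $\mathrm ET^2\le L\,\mathrm ET_1^2+(\mathrm ET)^2=O(a)$. Now (3) gives $h^2(\tilde P,P_0')=\Omega(a)$. This proves (6). ∎

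**Remark 1.** The distribution $P_{\mathbf Z}$ is that of an ensemble with one message and $N$ codewords. So stealth alone has the threshold $\kappa^*(0,\bar R)\ge\kappa^*(R,R_1)$. For $\kappa$ strictly between these values, the traffic still looks innocent although $I(\mathbf M;\mathbf Z)\to\infty$.

### C. Arbitrary Keyed Codes

Let $\kappa_{\rm opt}(R)$ be the supremum of those $\kappa$ for which some sequence of keyed codes has $P_e\to0$ and $\Delta\to0$. The key and the randomizer may now be arbitrarily large and arbitrarily distributed. Since $P_e$ and $\Delta$ depend only on the marginal channels, we take $Y$ and $Z$ to be conditionally independent given $X$.

**Theorem 2.** *Suppose that the distributions $Q_{Z|X}(\cdot|x)$ are linearly independent and $I(X;Y)>0$. There is an $R_0$ with $0\le R_0<I(X;Y)$ and $R_0\le2I(X;Y|Z)$ such that*

$$\kappa_{\rm opt}(R)=\tfrac12I(X;Y)\qquad\text{for }R_0<R<I(X;Y).$$

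*In particular, $R_0=0$ if $Z=X$.*

Call Eve's channel *symmetric* if its group of input–output relabelings that preserve $Q_{Z|X}$ acts transitively on the inputs.

**Theorem 3.** *Suppose that Eve's channel is symmetric, $Q_X$ is uniform and $\bar R>0$. Suppose also that $(j-1)R_1<\psi_j'(1)$ for some $j$ attaining the minimum in (2).*

*(a) Every keyed code whose randomizer takes at most $L_1$ values has $\Delta\to\infty$ for $\kappa>\kappa^*$.*

*(b) If $Y=X$ and $R_1=\log|\mathcal X|-R>0$, then $\kappa_{\rm opt}(R)=\kappa^*(R,R_1)$.*

Both converses use the following lemma.

**Lemma 2.** *Fix $j\ge2$. Let $\mathcal A$ be a permutation-invariant set of $j$-tuples of output blocks, not depending on the key. Suppose that, with probability tending to one over the key, there are at most $N_0$ disjoint events in $(M,W)$, called cells, with these properties:*

- *their total probability is at least $1/2$, and $M$ is constant on each;*
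- *$j$ independent output blocks, drawn given any one cell, lie in $\mathcal A$ with probability at least $p$.*

*If $K\le N_0$, $s:=K^jN_0^{1-j}p\to\infty$ and $L^{1-j}Q^j(\mathcal A)=o(N_0^{1-j}p)$, then there are tests with $\alpha+\beta\to0$.*

*Proof.* Eve counts the $j$-sets of blocks that have equal messages and outputs in $\mathcal A$. Under $P_0$, the mean count is at most $K^jL^{1-j}Q^j(\mathcal A)=o(s)$.

Under $P$, fix a key with the stated properties. Use independent randomness to split the cells into subcells of probability exactly $1/(4N_0)$. The remainders have total probability at most $1/4$, so we obtain at least $N_0$ subcells.

Consider the first $K'$ blocks, where $K'$ is Poisson with mean $K/2$. As $K\ge s\to\infty$, we have $K'\le K$ with probability tending to one. Each subcell independently occurs exactly $j$ times, with outputs in $\mathcal A$, with probability at least $e^{-1}(K/(8N_0))^jp/j!$. The count thus dominates a sum of independent indicators whose mean is at least $cs$, where $c=e^{-1}8^{-j}/j!$. By the Markov and Chebyshev inequalities, the threshold $cs/2$ gives $\alpha+\beta\to0$. ∎

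*Proof of Theorem 2.* Write $I=I(X;Y)$. For achievability, use Theorem 1 with $\bar R\uparrow I$.

For the converse, suppose that $P_e\to0$ and $\Delta\to0$ for some $\kappa>I/2$. Discarding blocks, we may assume $\kappa\le I$. Fix a small $\delta>0$ and then a small $\epsilon>0$.

Since $\Delta\to0$, the type of one block $Z^n$ converges in probability to $Q_Z$. By the law of large numbers and linear independence, the type of $X^n$ converges in probability to $Q_X$.

Call $y^n$ a *witness* for $(m,x^n)$ if $(x^n,y^n)\in\mathcal T^n_\epsilon(Q_{XY})$ and Bob decodes $y^n$ to $m$. Bob's actual output is a witness with probability tending to one. So, with probability tending to one, the witnesses of $(M,X^n)$ have mass at least $1/2$ under $Q^n_{Y|X}(\cdot|X^n)$. By typicality, they then have mass at least $\frac12e^{-n(I+\delta/2)}$ under $Q_Y^n$.

A list of $N_0=\lceil e^{n(I+\delta)}\rceil$ independent draws from $Q_Y^n$ therefore contains a witness with probability tending to one. Fix one list with this property, averaged over the key. Define the cells by the first witness in the list. By Markov's inequality, they satisfy the first condition of Lemma 2. We apply that lemma with $j=2$ and two choices of $\mathcal A$. In both, $p$ is bounded away from zero, so $s\to\infty$ once $\delta<2\kappa-I$.

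*First choice:* Let $\mathcal A$ consist of the pairs of blocks that are both jointly $2\epsilon$-typical, under $Q_{YZ}$, with one common list element. The conditional typicality lemma gives $p\to1$, while

$$Q^2(\mathcal A)\le N_0\,e^{-2n(I(Y;Z)-\delta)}.$$

Lemma 2 applies for small $\delta$ if $R>2[I-I(Y;Z)]=2I(X;Y|Z)$.

*Second choice:* By linear independence, every function of $X$ has the form $\mathrm E[u(Z)|X]$. Since $I>0$, there is a function $u$ with $|u|\le1$, $\mathrm Eu(Z)=0$ and

$$\gamma:=\mathrm E\big[(\mathrm E[u(Z)|Y])^2\big]>0.$$

Let $\mathcal A=\{(z^n,z'^n):\sum_iu(z_i)u(z_i')\ge n\gamma/2\}$. Hoeffding's inequality gives $Q^2(\mathcal A)\le e^{-n\gamma^2/8}$.

Given a cell, put $u_i=\mathrm E[u(Z_i)\mid\text{cell}]$. All inputs in the cell are jointly typical with the same witness. Thus the average of $u_i$ over the positions where the witness equals $y$ is $\mathrm E[u(Z)|Y=y]+O(\epsilon)$. For two independent outputs from the cell, convexity gives

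$$\mathrm E\sum_iu(Z_i)u(Z_i')=\sum_iu_i^2\ge 3n\gamma/4.$$

The sum is at most $n$, so $p\ge\gamma/4$. Lemma 2 applies for small $\delta$ if $R>I-\gamma^2/8$.

Either choice contradicts $\Delta\to0$. We may take $R_0=\min\{2I(X;Y|Z),[I-\gamma^2/8]^+\}$. ∎

*Proof of Theorem 3.* We may assume $\kappa^*<\kappa<\bar R$. In (a), let the cells be the values of $(M,W)$. In (b), there is one cell for each $x^n$: the event that $x^n$ is sent and decoded correctly. In both cases $N_0=e^{n(\bar R+o(1))}$, and the input is fixed on each cell.

Choose $\delta>0$ with $t:=(j-1)R_1+\delta<\psi_j'(1)$ and $\delta<j(\kappa-\kappa^*)$. Let $\mathcal A=\{r_j\ge e^{nt}\}$. By symmetry, the distribution of $r_j$ is the same for every input sequence. So we may take $p=Q_j^n(\mathcal A)$, and then $Q^j(\mathcal A)\le e^{-nt}p$.

By Cramér's theorem, $p$ has the exponent $\sup_{\lambda\ge0}[\lambda t-\psi_j(\lambda)]$. The supremum is attained in $[0,1]$, so it is at most $F_j+\delta$. All conditions of Lemma 2 now hold.

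Achievability in (b) follows from Theorem 1 by letting $\bar R\uparrow\log|\mathcal X|$, since $\kappa^*$ is continuous in $R_1$. ∎

### D. Examples

**Example 1 (Wyner's binary channel).** Let $Y=X$ be a uniform bit, and let Eve's channel be binary symmetric with crossover probability $q\in(0,1/2)$. With $\sigma=(1-2q)^2$,

$$\psi_2(\lambda)=\log\frac{(1+\sigma)^{1+\lambda}+(1-\sigma)^{1+\lambda}}2.$$

Put $R_1=\log2-R$. If $R_1<\psi_2'(1)$, then

$$F_2\le\psi_2'(1)-\psi_2(1)\le\log\frac{1+\sigma}{1+\sigma^2}\le\log\frac{1+\sqrt2}2<\frac{\log2}3.$$

Hence $\kappa_2<\frac23\log2\le\kappa_j$ for all $j\ge3$. Theorem 3 gives

$$\kappa_{\rm opt}(R)=\tfrac12(\log2+F_2)\qquad\text{for }\log2-\psi_2'(1)<R<\log2.$$

For $q=0.11$, this covers all rates between 0.43 bit and 1 bit. At $R=1/2$ bit, which is about the secrecy capacity, the best lifetime is about $2^{0.53n}$ blocks.

**Example 2 (Every collision order occurs).** Let $X$ be a uniform point of the plane $\mathbb F_q^2$, and let $Z$ be a uniformly chosen line through $X$. Under $Q_i$, the ratio $Q_i/Q_Z^i$ equals $q^{i-2}$ unless all $i$ lines coincide. That event has probability $(q+1)^{1-i}$, and the ratio is then $q^{i-1}$. Thus

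$$0\le\psi_i(\lambda)-\lambda(i-2)\log q\le\log2\qquad(0\le\lambda\le1).$$

Fix $j\ge3$, and take $R=0$ and $R_1=\frac{j-2}{j-1}\log q$. As $q\to\infty$, uniformly in $i$,

$$\frac{\kappa_i}{\log q}\to\frac{j-2}{j-1}-\frac{\min\{i-2,\,j-2\}}{i(j-1)}.$$

For large $q$ the unique minimizer is $i=j$. Since $F_j=0$, we get $\kappa^*=\frac{j-2}j\log q$. Theorem 3(a) applies, so no other distribution on codebooks of this size lasts longer.

## IV. Hypothesis Testing

Below the threshold, Pinsker's inequality shows that every test has $\alpha+\beta\to1$. To prove Theorem 1(b), we amplify the small advantage (6). The difficulty is that repeated trials share one codebook. The next lemma, an instance of the variance drop inequality [8], shows that this dependence is weak.

**Lemma 3.** *In the i.i.d. ensemble, let $\mathcal B$ be an event determined by the messages and outputs of $K_0$ blocks. Then $\operatorname{Var}P(\mathcal B|\tilde{\mathcal C})\le K_0/N$.*

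*Proof.* Let $S$ be the sequence of $K_0$ codeword indices. Then $\phi=P(\mathcal B|\tilde{\mathcal C})$ equals $\mathrm E_S\phi_S$, where $\phi_S\in[0,1]$ depends only on the codewords named in $S$.

Use Hoeffding's orthogonal decomposition [9] with respect to the $N$ independent codewords. The component $\phi_S^U$ vanishes unless every index in $U$ occurs in $S$. For nonempty $U$, this happens with probability at most $K_0/N$. By Cauchy–Schwarz,

$$\mathrm E[(\phi^U)^2]\le\frac{K_0}N\,\mathrm E[(\phi_S^U)^2].$$

Summing over nonempty $U$ proves the lemma. ∎

*Proof of Theorem 1(b).* Let $\kappa>\kappa^*$. Since $G(\kappa_0)\to0$ as $\kappa_0\uparrow\kappa^*$, we can choose $0<\kappa_0<\kappa^*$ such that $\delta=-G(\kappa_0)$ satisfies

$$4\delta<\min\{\kappa-\kappa^*,\ \bar R-\kappa^*\}.$$

Put $K_0=\lfloor e^{n\kappa_0}\rfloor$. By (6), for large $n$ there is an event $\mathcal B$ on $K_0$ blocks with $P(\mathcal B)-P_0(\mathcal B)\ge e^{-2n\delta}$.

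Eve divides her blocks into $B=\lfloor K/K_0\rfloor$ groups and computes the fraction of groups in which $\mathcal B$ occurs. Under $P_0$, this fraction has variance at most $1/B$. Under $P$, the groups are independent given the codebook, so Lemma 3 bounds the variance by $1/B+K_0/N$. With a threshold halfway between the two means, Chebyshev's inequality gives

$$\alpha+\beta\le4e^{4n\delta}\Big(\frac2B+\frac{K_0}N\Big)\to0.\qquad∎$$

The two regimes pictured in [3, Sec. IV], guessing and near-perfect detection, thus hold on the two sides of $\kappa^*$.

## V. Discussion

The closest earlier results concern public codebooks. Let $\bar D$ be the ensemble average of (1) when Eve knows the codebook. Hayashi [5] obtained the achievable exponent

$$F_{\rm pub}=\max_{0\le\lambda\le1}\Big[\lambda R_1-\log\sum_{x,z}Q_X(x)Q_{Z|X}(z|x)^{1+\lambda}Q_Z(z)^{-\lambda}\Big],$$

and Bastani Parizi, Telatar and Merhav [6, Theorem 4] proved that $\bar D=e^{-n(F_{\rm pub}+o(1))}$. With a public codebook, the divergence over $K$ blocks is $K\bar D$. The lifetime exponent is then $F_{\rm pub}$, which is zero for $R_1\le I(X;Z)$. With a secret codebook we have instead

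$$\Delta=K\bar D-I(\tilde{\mathcal C};\mathbf Z|\mathbf M),$$

and Theorem 1 determines when these two terms cancel. For $F_{\rm pub}<\kappa<\kappa^*$, Eve's data contain exponentially many nats about the codebook, yet she cannot tell that a codebook is in use. The terms in Lemma 1 have the form of the resolvability bound in [4], with a group of output blocks in place of an input–output pair.

Counting coincidences is a standard way to test uniformity; see Paninski [10]. Collisions also arise in the stateless steganography of Dedić, Itkis, Reyzin and Russell [11]. The case $Z=X$ of Theorem 2 is an information-theoretic counterpart of the pseudorandom codes of Christ and Gunn [12], whose adversary is computationally bounded. Romanov, Bendory and Ordentlich [13] treat the centers of a Gaussian mixture as a random codebook and study the number of samples needed to estimate them, whereas our problem is to detect them.

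The model has an exponentially long key and measures reliability per block. It also needs the encoder to be stateless, since parties with a shared counter and unlimited key could change codebooks in every block. We have not determined the behavior at $\kappa=\kappa^*$, nor $\kappa_{\rm opt}(R)$ outside the ranges of Theorems 2 and 3.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[3] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014; arXiv:1311.1411.

[4] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop Inf. Theory*, 2013; arXiv:1302.0215.

[5] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

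[6] M. Bastani Parizi, E. Telatar and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017; arXiv:1601.04276.

[7] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[8] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, no. 7, 2007.

[9] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, 1948.

[10] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[11] N. Dedić, G. Itkis, L. Reyzin and S. Russell, "Upper and lower bounds on black-box steganography," *J. Cryptology*, vol. 22, 2009; arXiv:0806.0837.

[12] M. Christ and S. Gunn, "Pseudorandom error-correcting codes," in *Proc. CRYPTO*, 2024; arXiv:2402.09370.

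[13] E. Romanov, T. Bendory and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," in *Proc. COLT*, 2022; arXiv:2202.07707.
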